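# The Price of Stragglers in Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated minimax methods handle clients of unequal speed by normalizing their updates. This keeps the objective correct, but makes the noise term proportional to $\sum_i p_i^2/\tau_i$, where client $i$ has weight $p_i$ and computes $\tau_i$ gradients per round. One straggler can dominate this sum. We ask whether that price is necessary. For nonconvex-strongly-concave and nonconvex-concave problems, we determine the optimal noise term up to universal constants, for all weights and budgets and over all randomized algorithms.

The answer has a threshold at total straggler weight $1/\kappa$, where $\kappa$ is the effective condition number. Heavier groups cost as much as under normalization. Lighter groups are cheaper, and double exponential smoothing of their gradients is optimal. Under strong concavity the transition is gradual. Under concavity it is a jump: with one straggler among $n$ clients, improving the accuracy by a constant factor can multiply the required number of rounds by order $\sqrt n$.

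## 1 Introduction

Robust training, fair classification and generative modeling lead to minimax problems, and their data often sit on devices of very different speeds. Sharma, Panda and Joshi [1] studied this situation for

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}\Big\{F(x,y):=\sum_{i=1}^n p_if_i(x,y)\Big\},\qquad p_i>0,\quad\sum_ip_i=1.$$

They showed that naive averaging favors fast clients and solves a mismatched problem. Their remedy, Fed-Norm-SGDA, divides the update of client $i$ by its number of local steps $\tau_i$. The variance of the aggregate is then proportional to

$$V_{\rm norm}=\sum_i p_i^2/\tau_i,$$

which stays large if even one client is slow. Is $V_{\rm norm}$ a cost of the problem, or only of the remedy?

**Table 1.** Leading noise term in the number of rounds, for nonconvex-strongly-concave (NC-SC) and nonconvex-concave (NC-C) problems. Smoothness, gap, variance and domain parameters are suppressed. The quantity $V=O(V_{\rm norm})$ is defined in (1).

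| Work | Bound | NC-SC | NC-C |
|---|---|---|---|
| Fed-Norm-SGDA(+) [1] | upper | $\kappa^4V_{\rm norm}/\epsilon^4$ | $V_{\rm norm}/\epsilon^8$ |
| SAPD+ [5] on normalized minibatches | upper | $\kappa V_{\rm norm}/\epsilon^4$ | $V_{\rm norm}/\epsilon^6$ |
| [6–9], applied to identical clients | lower | $\kappa/(\epsilon^4\sum_i\tau_i)$ | $1/(\epsilon^6\sum_i\tau_i)$ |
| **Theorems 1 and 2** | **both** | $\kappa V/\epsilon^4$ | $V/\epsilon^6$ |

**Contributions.** Let $\kappa=L/\mu$ for NC-SC problems, and $\kappa=(LD/\epsilon)^2$ for NC-C problems whose dual domain has diameter $D$.

- We give an algorithm and a lower bound whose noise terms match, without logarithmic factors, for every $(p_i,\tau_i)$.
- For a group of equally slow clients of total weight $q$, the result has three regimes.
  1. If $q\lesssim\epsilon^2/(\kappa\sigma_G^2)$, where $\sigma_G$ measures data heterogeneity, the group can be ignored.
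  2. Otherwise, if $q\gtrsim1/\kappa$, its full share of $V_{\rm norm}$ must be paid.
  3. In between, that share is multiplied by $\kappa q$ for NC-SC problems and by $\sqrt\kappa\,q$ for NC-C problems.
- Consequently, the NC-C complexity jumps by a factor of order $LD/\epsilon$ at $q\asymp1/\kappa$.

## 2 Related Work

### 2.1 Single-client minimax

Stochastic gradient descent ascent (SGDA) was analyzed for both classes in [3]. Proximal methods [4, 5] reach noise terms $\kappa\epsilon^{-4}$ and $\epsilon^{-6}$. Matching lower bounds appear in [6–8] for NC-SC problems and, for zero-respecting algorithms, in [9] for NC-C problems. These results concern a single oracle.

### 2.2 Distributed/Federated Minimax

Local SGDA and its refinements [10–12] assume equal numbers of local steps. Normalization was introduced for minimization in [2] and extended to minimax problems in [1].

**Differences from Related Existing Work.** The closest lower bound for unequal speeds is that of Tyurin and Richtárik [13] for minimization; see also [14, 15]. For equal weights, its noise term is proportional to $V_{\rm norm}$. It controls only the smoothness of the average function. We assume, as [1] does, that every client is smooth, so a light group can change the global gradient only slowly.

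Several of our ingredients are borrowed.

- Infrequent evaluation of a smooth component underlies gradient sliding [16]. Stored client gradients appear in [17], and client-specific windows in [18].
- Double exponential smoothing is classical [19]. We analyze it by the almost-orthogonality argument of Littlewood–Paley theory.
- The proximal outer loop follows [4, 5].
- The lower bound uses the hidden chains and Bernoulli oracles of [20, 21], and a quadratic lifting as in [6].

The new element of the hard instance is a chain whose links are unlocked by information that different groups of clients hold on different time scales.

## 3 Preliminaries

**Notations.** Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Convergence Metrics.** Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$, with Moreau envelope

$$\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}.$$

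Under Assumption 1 the minimizer $x'$ is unique and $\nabla\Phi_{1/2L}(x)=2L(x-x')$ [3, 22]. This vector equals $\nabla\Phi(x')$ when $\Phi$ is differentiable.

**Definition 1 (Round complexity).** In a round, client $i$ computes at most $\tau_i$ stochastic gradients and communicates with the server. We write $T^*(\epsilon)$ for the least number of rounds in which some randomized algorithm guarantees $\mathbb E\|\nabla\Phi_{1/2L}(\bar x)\|\le\epsilon$ on the whole class. The class parameters are known and the dimensions are unrestricted.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local variance).** Each oracle call uses fresh randomness, is unbiased, and has variance at most $\sigma_L^2$, where $\sigma_L>0$.

**Assumption 3 (Global heterogeneity).** Everywhere, $\sum_ip_i\|\nabla f_i-\nabla F\|^2\le\sigma_G^2$. We allow $\sigma_G=\infty$.

**Assumption 4 (Initial gap).** The given point $(x_0,y_0)$ satisfies $[\Phi(x_0)-\inf\Phi]+[\Phi(x_0)-F(x_0,y_0)]\le\Delta$.

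We consider two classes.

- **NC-SC:** $\mathcal Y=\mathbb R^{d_y}$ and $F(x,\cdot)$ is $\mu$-strongly concave. Put $\kappa=L/\mu$ and $\lambda=\kappa$.
- **NC-C:** $\mathcal Y$ is compact and convex, with nonempty interior and diameter at most $D$, and $F(x,\cdot)$ is concave. Put $\kappa=(LD/\epsilon)^2$ and $\lambda=\sqrt\kappa$.

The bounded domain replaces the bounded iterates and Lipschitz continuity in $x$ assumed in [1]. Throughout, $\kappa\ge1$, $\epsilon^2\le L\Delta$, and

$$q_*:=\epsilon^2/(\kappa\sigma_G^2)\le1/2.$$

**Definition 2 (Load profile).** Order the clients so that $p_i/\tau_i$ is nonincreasing. Divide $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $p_i$, and let the function $t$ equal $p_i/\tau_i$ on $I_i$. For $j\ge1$, put $q_j=2^{-j}$ and $t_j=t(q_j)$.

Band $j$ is *active* if $q_j\ge q_*$. An active band is *heavy* if $q_j\ge1/\kappa$, and *light* otherwise. Define

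$$\Sigma=\sum_{j\text{ light}}(q_j^2t_j)^{2/3},\qquad V=\sum_{j\text{ heavy}}q_jt_j+\lambda\Sigma^{3/2},\qquad V_0=\sum_{j\text{ active}}q_jt_j.\tag{1}$$

Since $t$ is nonincreasing and $\int_0^1t=V_{\rm norm}$, we have $V_0\le2V_{\rm norm}$. If $q_*=0$, then also $V_0\ge V_{\rm norm}$. On light bands the numbers $\lambda q_j$ are below one and decay geometrically, so $V\le CV_0$.

## 4 Algorithm for Federated Minimax Optimization with Stragglers

### 4.1 Limitations of Normalized Averaging

Normalized averaging discards each client's gradients after one round. Yet a group of weight $q$ contributes a function that is only $qL$-smooth, so its old gradients may remain useful.

The following heuristic indicates for how long. One proximal step moves $x$ by about $\epsilon/L$ and may move $y$ by $\sqrt\kappa\,\epsilon/L$. It needs $\nabla_yF$ to accuracy $\epsilon/\sqrt\kappa$. The group's gradient therefore stays accurate for $1/(\kappa q)$ steps.

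In the NC-C case, $\sqrt\kappa\,\epsilon/L$ is already the diameter of $\mathcal Y$. A gradient that survives one move of $y$ thus survives all of them. Only the motion of $x$ then matters, and the lifetime becomes $1/(\sqrt\kappa\,q)$.

### 4.2 Proposed Algorithm

Divide all functions by $L$, so that $L=1$. In the NC-C case, also subtract $\|y-y_0\|^2/(2\kappa)$ from every $f_i$. We work with

$$z=(x,y/\sqrt\kappa),\qquad G_i(z)=(\nabla_xf_i,-\sqrt\kappa\,\nabla_yf_i),\qquad G=\sum_ip_iG_i.$$

Let $\Pi$ be the projection onto the domain of $z$.

**Band weights.** Let $J$ be the last active band. If $\sigma_G=\infty$, take any $J$ with $2q_J\le p_1$. Put $p_{ij}=|I_i\cap[q_j,2q_j)|$ for $j<J$, and twice this length for $j=J$. Thus the weight of $[0,q_J)$ is handed to the next slowest clients.

Let $G^j=\sum_ip_{ij}G_i$. One round, in which each client averages $\tau_i$ samples at $z$, yields an unbiased estimate $\widehat G^j(z)$ for every $j$.

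**Memory.** For a small universal constant $\theta$ and each light band, put

$$\phi_j=\frac{(q_j^2t_j)^{1/3}}{\sqrt\Sigma},\qquad\beta_j=\frac{\lambda q_j}{\theta\phi_j}.\tag{2}$$

The *tracked* set $\mathcal M$ consists of the light bands $j\le J$ with $\beta_j\le1$. The remaining bands $j\le J$ form the *fresh* set $\mathcal F$. Set

$$\eta=\frac1{32\kappa(1+\sigma_L^2V/\epsilon^2)},\quad S=\Big\lceil\frac4\eta\log\frac1\theta\Big\rceil,\quad S_0=\Big\lceil\frac{\kappa\sigma_L^2V_0}{\epsilon^2}\Big\rceil,\quad K=\Big\lceil\frac\Delta{\epsilon^2}\Big\rceil.$$

**Algorithm 1 (Fed-Band-SGDA).**

1. For $j\in\mathcal M$, initialize $m'_j=m''_j$ to the average of $\widehat G^j(z_0)$ over $S_0$ rounds.
2. For $k=0,\dots,K-1$:
   - Let $\tilde z_k=z_k$ in the NC-SC case, and $\tilde z_k=(x_k,y_0/\sqrt\kappa)$ in the NC-C case.
   - For $j\in\mathcal M$, let $g_j$ be the average of $\widehat G^j(\tilde z_k)$ over $S$ rounds. Update, in this order,
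   $$m'_j\leftarrow(1-\beta_j)m'_j+\beta_jg_j,\qquad m''_j\leftarrow(1-\beta_j)m''_j+\beta_jm'_j.$$
   - Put $m_k=\sum_{j\in\mathcal M}(2m'_j-m''_j)$.
   - Starting from $z_k$, obtain $z_{k+1}$ by $S$ rounds of
   $$z\leftarrow\Pi\Big(z-\eta\Big[\sum_{j\in\mathcal F}\widehat G^j(z)+m_k+2(x-x_k,0)\Big]\Big).$$
3. Return $\bar x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

## 5 Convergence Results

For either class, define

$$\mathcal T=\frac{\kappa\sigma_L^2}{\epsilon^2}\Big(\frac{L\Delta}{\epsilon^2}\,V+V_0\Big).$$

**Theorem 1 (Upper bound).** Under Assumptions 1–4, Fed-Band-SGDA uses at most $C(\mathcal T+\kappa L\Delta/\epsilon^2)$ rounds and returns $\bar x$ with $\mathbb E\|\nabla\Phi_{1/2L}(\bar x)\|^2\le C\epsilon^2$.

**Theorem 2 (Lower bound).** Suppose $\kappa\ge\kappa_0$, a universal constant. For every randomized algorithm using $T\le c\mathcal T$ rounds, some instance satisfying Assumptions 1–4 has $\mathbb E\|\nabla\Phi_{1/2L}(\bar x)\|\ge c\epsilon$. This holds even if communication is free and the $T\tau_i$ calls of each client may be scheduled adaptively in any order.

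In the NC-C case, every $f_i(x,\cdot)$ can be taken concave. In the NC-SC case, every $f_i(x,\cdot)$ can be taken $\mu$-strongly concave once $\epsilon$ is small enough in terms of $\kappa,\sigma_G,p,\tau$.

See Appendices A and B for the proofs.

**Remark 1.** The two round counts match whenever $\sigma_L^2V\ge\epsilon^2$, that is, whenever noise dominates. We do not claim that the noise-free term $\kappa L\Delta/\epsilon^2$ is optimal. The two accuracies differ by a universal factor, which also limits how precisely the thresholds are located.

**Remark 2 (Objective inconsistency).** The algorithm deliberately ignores client weight of order $q_*$. By Theorem 2, no other use of Assumption 3 improves the noise term, up to these constants.

### 5.1 Nonconvex-Strongly-Concave (NC-SC) Case

As $\epsilon\to0$, every band becomes active and the $\epsilon^{-4}$ term dominates. Applying the theorems at constant multiples of $\epsilon$ gives the following.

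**Corollary 1.** Fix all parameters except $\epsilon$, with $\kappa\ge\kappa_0$. For all small $\epsilon$,

$$T^*(\epsilon)\asymp\frac{\kappa L\Delta\sigma_L^2}{\epsilon^4}\Bigg[\sum_{q_j\ge1/\kappa}q_jt_j+\kappa\Big(\sum_{q_j<1/\kappa}(q_j^2t_j)^{2/3}\Big)^{3/2}\Bigg].$$

If all $p_i\ge1/\kappa$, the bracket is of order $V_{\rm norm}$. Otherwise it can be much smaller. Both examples below have $p_i=1/n$ and $V_{\rm norm}\asymp n^{-2}$.

- If $\tau_1=1$ and $\tau_i\ge n^2$ for $i>1$, the bracket is of order $n^{-2}\min\{1,\kappa/n\}$.
- If $\tau_i=i^2$ and $n\ge2\kappa$, it is of order $\kappa n^{-3}\log^{3/2}(n/\kappa)$. The fractional power of the logarithm is therefore intrinsic.

**Remark 3.** Corollary 1 also holds for the criterion $\mathbb E\|\nabla\Phi(\bar x)\|\le\epsilon$ used in [1]. See Appendix A.2.

### 5.2 Nonconvex-Concave (NC-C) Case

**Corollary 2.**

(a) Fix all parameters except $\epsilon$. For all small $\epsilon$,
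$$T^*(\epsilon)\asymp L^3D^2\Delta\sigma_L^2V_{\rm norm}/\epsilon^6.$$

(b) Let $n\ge\kappa_0$, $p_i=1/n$, $\tau_1=1$, $\tau_i\ge n^2$ for $i>1$, and $\sigma_G=\infty$. Put $\epsilon_0=LD/\sqrt n$. If $\sigma_L$ and $\Delta$ are large enough, then
$$T^*(c\epsilon_0)\ge c\sqrt n\;T^*(C\epsilon_0).$$

*Proof.* As $\epsilon\to0$, each band eventually becomes active and heavy, which gives (a).

For (b), at accuracy $\epsilon_0$ we have $\kappa=n$. Heavy bands contribute at most $n^{-3}$, and $\Sigma^{3/2}\asymp n^{-3}$, so $V\asymp n^{-5/2}$. At accuracy $\epsilon_0/\sqrt2$, the band with $q_j\in[1/(2n),1/n)$ is heavy, so $V\asymp n^{-2}$. Apply Theorem 1 at the first accuracy and Theorem 2 at the second. ∎

## 6 Conclusion

The variance paid by normalization is unavoidable for slow groups heavier than $1/\kappa$, unless they can be ignored altogether. In particular, it is unavoidable for the whole NC-C class at high accuracy. For lighter groups, memory gives exactly the saving described by (1). Partial participation, and attaining the optimal noise-free term at the same time, are not treated here.

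# Appendix

Appendix A proves the upper bound and Appendix B the lower bound. Each states its lemmas, deduces the theorem, and then proves the lemmas. We take $L=1$ throughout.

## A Convergence of Fed-Band-SGDA (Theorem 1)

In the NC-C case, regularization lowers $\Phi$ by an amount in $[0,\epsilon^2/2]$. The proximal objectives before and after regularization are 1-strongly convex, so their minimizers differ by at most $\epsilon/\sqrt2$. The initial gap remains at most $2\Delta$. It therefore suffices to analyze the regularized problem.

In both cases, $F$ is now 1-strongly concave in $y/\sqrt\kappa$. Let $z_k^\star$ be the saddle point of $F+\|x-x_k\|^2$, and put

$$r_k=\|x_k-x_k^\star\|,\qquad d_k=\|z_k-z_k^\star\|,\qquad e_k=\|z_{k+1}-z_k^\star\|,$$

$$E_k=\Big\|m_k-\sum_{j\in\mathcal M}G^j(\tilde z_k)\Big\|.$$

Sums over $k$ run from $0$ to $K-1$. Constants in the lemmas do not depend on $\theta$.

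### A.1 Intermediate Lemmas

**Lemma A.1 (Weights).** Everywhere, $\|\sum_{j\le J}G^j-G\|\le2\epsilon$. For all real numbers $a_j$,

$$\sum_i\frac1{\tau_i}\Big(\sum_jp_{ij}a_j\Big)^2\le4\sum_jq_jt_ja_j^2.\tag{3}$$

Moreover,

$$\sum_{\mathcal F}q_jt_j+\sum_{\mathcal M}\beta_jq_jt_j\le V/\theta,\qquad\lambda\sum_{\mathcal M}q_j\le2\theta.\tag{4}$$

**Lemma A.2 (Tracking).** $\sum_k\mathbb EE_k^2\le C\theta^2\sum_k\mathbb E\|z_{k+1}-z_k\|^2+CK\epsilon^2/\theta$.

**Lemma A.3 (Inner loop).** For small enough $\theta$, $\mathbb Ee_k^2\le C\theta^2\mathbb Ed_k^2+C\mathbb EE_k^2+C\epsilon^2/\theta$.

**Lemma A.4 (Outer loop).** On every run, $\sum_k(r_k^2+d_k^2)\le C(\Delta+\sum_ke_k^2)$.

### A.2 Proof of Theorem 1

Since $\|z_{k+1}-z_k\|\le d_k+e_k$, Lemmas A.2–A.4 give

$$\sum_k\mathbb Ee_k^2\le C\theta^2\Big(\Delta+\sum_k\mathbb Ee_k^2\Big)+CK\epsilon^2/\theta.$$

These moments are finite by Assumptions 1 and 2. Fix $\theta$ with $C\theta^2\le1/2$. Absorbing the sum on the right and using Lemma A.4 again gives $\sum_k\mathbb E(r_k^2+d_k^2)\le CK\epsilon^2$.

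The accuracy follows from $\|\nabla\Phi_{1/2}(x_k)\|=2r_k$. The number of rounds is $S_0+2SK\le C(\mathcal T+\kappa\Delta/\epsilon^2)$. ∎

*Proof of Remark 3.* Strong convexity of the proximal objective gives $\|\nabla\Phi_{1/2}(x)\|\le2\|\nabla\Phi(x)\|$, which transfers the lower bound.

For the upper bound, $\Phi$ is $2\kappa$-smooth [3, Lemma 4.3], so $\|\nabla\Phi(x)\|\le2r_k+2\kappa\|x-x_k^\star\|$. Rerun the inner loop at the selected $k$ with weights $p_i$, no tracking, and a sufficiently small step of order $\epsilon^2$. Apply the recursion (5) below with zero bias and variance $\kappa\sigma_L^2V_{\rm norm}$. With the other parameters fixed, $O(\epsilon^{-2})$ further rounds give $\mathbb E\|x-x_k^\star\|^2\le\epsilon^2/\kappa^2$. ∎

### A.3 Proofs of the Intermediate Lemmas

**Proof of Lemma A.1.** Let $i(s)$ be the client with $s\in I_{i(s)}$. Then

$$\sum_jG^j-G=\int_0^1\big(\mathbf 1_{[q_J,2q_J)}-\mathbf 1_{[0,q_J)}\big)(s)\,(G_{i(s)}-G)\,ds.$$

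If $\sigma_G<\infty$, Cauchy–Schwarz bounds the squared norm by $2q_J\kappa\sigma_G^2\le4\epsilon^2$. Otherwise $[0,2q_J)\subseteq I_1$, and the integral vanishes.

We have $\sum_jp_{ij}\le2p_i$ and $\sum_ip_{ij}\le2q_j$. Also $p_i/\tau_i\le t_j$ whenever $p_{ij}>0$. Cauchy–Schwarz bounds the left side of (3) by $\sum_{i,j}2(p_i/\tau_i)p_{ij}a_j^2$, which proves (3).

By (2), $\sum_{\rm light}\beta_jq_jt_j=\lambda\Sigma^{3/2}/\theta$. Fresh light bands have $\beta_j>1$, which gives the first part of (4). Tracked bands have $\lambda q_j\le\theta\phi_j\le\theta$, and summing a geometric series gives the second. ∎

**Proof of Lemma A.2.** Extend the input of band $j$ to negative times by its initial average. Its output is then the convolution of the input with a sequence $h_j$ having generating function $2H_j-H_j^2$, where

$$H_j(\zeta)=\frac{\beta_j}{1-(1-\beta_j)\zeta}.$$

The coefficients of $H_j$ have $\ell_1$ norm one and $\ell_2$ norm at most $\sqrt{\beta_j}$. Hence $\|h_j\|_1\le3$ and $\|h_j\|_2\le3\sqrt{\beta_j}$. By linearity, the tracking error is the sum of a noise part and a lag part.

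*Noise.* Sampling errors from different clients and epochs are orthogonal in $L^2$, and they enter with deterministic coefficients. By (3), their contribution at any time has second moment at most

$$\frac{36\kappa\sigma_L^2}{S}\sum_{\mathcal M}\beta_jq_jt_j+\frac{36\kappa\sigma_L^2V_0}{S_0}\le C\epsilon^2/\theta.$$

The second term accounts for the initial average.

*Lag.* Let $u_{j,k}=G^j(\tilde z_k)-G^j(\tilde z_{k-1})$ for $1\le k<K$, and zero otherwise. Each $G_i$ is $2\kappa$-Lipschitz in $z$ and $\sqrt\kappa$-Lipschitz in $x$. The choice of $\tilde z_k$ therefore gives, in both classes,

$$\|u_{j,k}\|\le4\lambda q_j\|z_k-z_{k-1}\|.$$

Since $1-(2H_j-H_j^2)=(1-H_j)^2$, the lag of band $j$ is, up to sign, the sequence $u_j$ filtered by

$$Q_j(\zeta)=\frac{(1-H_j(\zeta))^2}{1-\zeta}=\frac{(1-\beta_j)^2(1-\zeta)}{(1-(1-\beta_j)\zeta)^2}.$$

For $|\zeta|=1$ and $s=|1-\zeta|>0$,

$$\beta_j|Q_j(\zeta)|=\frac{\beta_j(1-\beta_j)^2s}{\beta_j^2+(1-\beta_j)s^2}\le\min\Big\{\frac s{\beta_j},\frac{\beta_j}s\Big\}.$$

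Now $\beta_j$ is proportional to $(q_j/t_j)^{1/3}$, and $t_{j+1}\ge t_j$. Thus $\beta_{j+1}\le2^{-1/3}\beta_j$, and

$$\sum_j\beta_j^2|Q_j(\zeta)|^2\le\frac2{1-2^{-2/3}}<6.$$

Apply Cauchy–Schwarz over $j$ at each frequency, followed by Parseval's identity. On every run, the squared norm of the total lag, summed over time, is at most

$$6\sum_j\beta_j^{-2}\sum_k\|u_{j,k}\|^2\le96\,\theta^2\Big(\sum_j\phi_j^2\Big)\sum_k\|z_{k+1}-z_k\|^2.$$

Finally, $\sum_j\phi_j^2\le1$. ∎

**Proof of Lemma A.3.** Let $U(z)=G(z)+2(x-x_k,0)$. The symmetric part of its Jacobian is block diagonal, with eigenvalues in $[1,3\kappa]$. The skew part has norm at most $\sqrt\kappa$. Average the Jacobian along a segment, mollifying first if necessary. For $d=z-z_k^\star$ and $g=U(z)-U(z_k^\star)$, this gives

$$\langle g,d\rangle\ge\|d\|^2,\qquad\|g\|^2\le6\kappa\langle g,d\rangle+2\kappa\|d\|^2\le8\kappa\langle g,d\rangle.$$

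By (3) and (4), the update direction has conditional variance at most $\varsigma^2=4\kappa\sigma_L^2V/\theta$. Write its conditional mean as $U(z)+b$. By (4),

$$\Big\|\sum_{\mathcal M}\big(G^j(z)-G^j(\tilde z_k)\big)\Big\|\le8\theta\|z-z_k\|+8\epsilon.$$

The last term is needed only in the NC-C case. There the tracked weight is at most $4/\kappa$, each $G_i$ is $2\kappa$-Lipschitz, and the rescaled dual domain has diameter at most $\epsilon$. With Lemma A.1, we get

$$\|b\|\le10\epsilon+E_k+8\theta(\|d\|+d_k).$$

We have $z_k^\star=\Pi(z_k^\star-\eta U(z_k^\star))$, and $\Pi$ is nonexpansive. Conditionally on the past, the next error $d^+$ therefore satisfies

$$\mathbb E\|d^+\|^2\le\|d-\eta(g+b)\|^2+\eta^2\varsigma^2\le(1-\eta)\|d\|^2+3\eta\|b\|^2+\eta^2\varsigma^2.\tag{5}$$

Here we used $\eta\le1/(32\kappa)$ and $2|\langle b,d\rangle|\le\|d\|^2/2+2\|b\|^2$.

For small $\theta$, substituting the bound on $b$ leaves a contraction factor of $1-\eta/2$. Iterate, using $(1-\eta/2)^S\le\theta^2$ and $\eta\varsigma^2\le\epsilon^2/\theta$. ∎

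**Proof of Lemma A.4.** The definition of the envelope gives

$$\Phi_{1/2}(x_{k+1})\le\Phi(x_k^\star)+e_k^2=\Phi_{1/2}(x_k)-r_k^2+e_k^2.$$

Hence $\sum r_k^2\le2\Delta+\sum e_k^2$. Strong monotonicity of $U$ gives $\|z_{k+1}^\star-z_k^\star\|\le2\|x_{k+1}-x_k\|$, so $d_{k+1}\le3e_k+2r_k$.

It remains to bound $d_0$. The saddle inequality gives $F(x_0,y_0^\star)\ge\Phi(x_0^\star)+r_0^2$. Thus $r_0^2\le2\Delta$, and both $y_0^\star$ and $y_0$ maximize $F(x_0,\cdot)$ to within $2\Delta$. Strong concavity yields $d_0^2\le C\Delta$. ∎

## B The Lower Bound (Theorem 2)

The instance has a scalar *clock* and $N=\lceil\Delta/\epsilon^2\rceil$ hidden directions, called *tokens*. Reaching a stationary point requires the last token. Each token is locked by other hidden directions, called *passwords*, which only certain clients can supply. Lighter groups change their passwords more slowly as the clock advances.

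### B.1 The Hard Instance

We choose universal constants in this order: $\delta$ small, $R_0$ large, $C_1$ large, $w_0$ large, and $c_1$ small.

**Designs.** A *design* is a finite set of channels $j$. Each has an amplitude $\phi_j>0$, a length $l_j\ge1$, and a probability density $\omega_j$ on $[0,1)$. The densities are positive on disjoint sets, and

$$\sum_j\phi_j^2=1,\qquad\sum_j\frac{\phi_j}{l_j}\le2,\qquad\frac{\|\omega_j\|_\infty\phi_j}{l_j}\le2\kappa,\qquad\|\omega_j\|_\infty\le\frac2{q_*}.\tag{6}$$

A design is either *dual*, with $\Lambda=1$, or *primal*, with $\Lambda=\sqrt\kappa$. The name indicates the variable from which the clients read the clock. For NC-SC we use dual designs. For NC-C we use primal designs, or a dual design with one channel of length one. Put

$$w_j=w_0\Lambda l_j,\qquad W=10\max_jw_j,\qquad s_{ij}=\frac1{p_i}\int_{I_i}\omega_j.$$

Note that $\sum_ip_is_{ij}=1$.

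**The clock curve.** Let

$$\gamma(u)=\frac W{\sqrt M}\big(e^{\mathrm i ru/(MW)}\big)_{r=1}^M\in\mathbb C^M=\mathbb R^{2M}.$$

Then $\|\gamma\|=W$, $\|\gamma'\|\le1$ and $\|\gamma''\|\le1/W$. For $s=|u-u'|/W>0$, as $M\to\infty$,

$$\|\gamma(u)-\gamma(u')\|^2\to2W^2\Big(1-\frac{\sin s}s\Big)\ge\frac27W^2\min\{1,s^2\}.$$

The *stations* of channel $j$ are the points $\gamma(mw_j)$ for $0\le m\le\lceil N/w_j\rceil$. Choose $M$ so large that $\|\gamma(u)-\gamma(u')\|\ge\frac12\min\{|u-u'|,W\}$ for all pairs of stations. Any point then lies within $2w_j$ of at most nine stations of channel $j$. Let $m_j(k)$ be an integer nearest to $k/w_j$.

**Secrets.** The primal variable is $x=(u,v,a,b)$, with $u\in\mathbb R$ and $v\in\mathbb R^{2M}$. The vector $a$ has one block $\mathbb R^d$ for each $k\in\{1,\dots,N\}$, and $b$ has one for each station. Draw an independent uniform unit vector in every block. These are the tokens $g_k$ and the passwords $e_{jm}$.

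Fix a smooth nondecreasing $\psi$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\chi(s)=\psi(2-|s|)$ and $\rho_R(z)=\chi(\|z\|/R)z$. The cutoff $\rho_R$ is the identity on the ball of radius $R$. Its norm is at most $2R$, and its first two derivatives are bounded by $C$ and $C/R$.

**The part that supplies passwords.** Define

$$\pi_j(v)=\phi_j\sum_m\chi\Big(\frac{\|v-\gamma(mw_j)\|}{w_j}\Big)e_{jm},\qquad B_j(v,b)=\langle\rho_{w_j}(b),\pi_j(v)\rangle.$$

Let $\pi=\sum_j\pi_j$ and $B=\sum_jB_j$. The overlap bound gives

$$\|\nabla B_j\|\le C\phi_j,\qquad\|\nabla^2B_j\|\le C\phi_j/w_j.\tag{7}$$

Using also (6) and the orthogonality of the passwords,

$$\|\pi\|\le3,\quad|B(v,b)|\le3\|b\|,\quad\nabla B(v,0)=(0,\pi(v)),\quad\|\nabla^2B\|\le C/w_0.\tag{8}$$

**The common part.** With $R=R_0\sqrt N$, put $\hat a_k=\langle g_k,\rho_R(a)\rangle$ and $\hat b_{jm}=\langle e_{jm},\rho_R(b)\rangle$.

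Let $o_k=\psi(\hat a_k-1)$ for $1\le k\le N$, with $o_k=1$ for $k\le0$ and $o_k=0$ for $k>N$. Let $\bar o$ be the piecewise linear interpolation of this sequence. Define $h$ by $h(0)=0$ and $h'(s)=3\psi(s/\delta-1)$, and set

$$\Gamma_k=\psi\Big(4\sum_j\phi_j^2\,\psi\big(4\hat b_{j,m_j(k)}/\phi_j-1\big)-2\Big),$$

$$Z=\sum_{k=1}^N\chi(u-k)\,\Gamma_k\,(o_{k-1}+o_{k+1})\arctan\hat a_k,$$

$$A(x)=\tfrac12\|(v,a,b)\|^2-\langle\rho_{R_0W}(v),\gamma(u)\rangle+\int_0^u(1-2\bar o(s))\,ds-\sum_kh(\hat a_k)-8\delta Z.$$

Since $\sum\phi_j^2=1$, the gate $\Gamma_k$ has universally bounded gradient and Hessian in $\hat b$. At most four terms of $Z$ are nonzero at a point, so $\|\nabla Z\|\le C$, independently of $\delta$ and $R_0$. Fix $\delta\le1/100$ with $8\delta\|\nabla Z\|\le1/10$.

As a function of $(u,\hat a,\hat b)$, the sum of the last three terms of $A$ has a $C$-Lipschitz gradient of norm at most $C\sqrt N$. The chain rule and the bounds on $\rho$ and $\gamma$ then show that $\nabla A$ is $C$-Lipschitz.

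**The clients.** In a dual design, let $Px=(v,b)$, let $y$ range over the same space, and evaluate $B_j$ at $y$. The domain $\bar{\mathcal Y}$ is the whole space for NC-SC, and the centered ball of radius $R_0W$ for NC-C.

In a primal design, let $Px=b$ and evaluate $B_j$ at $(v,y)$. The domain $\bar{\mathcal Y}$ is the centered ball of radius $R_0$.

In both cases, set

$$\bar f_i(x,y)=A(x)-\tfrac12\|y-Px\|^2+\tfrac12\operatorname{dist}(Px,\bar{\mathcal Y})^2-\sum_js_{ij}B_j.\tag{9}$$

By (8), the weighted average $\bar F$ is $\frac12$-strongly concave in $y$. Let $\bar\Phi$ be its maximum over $\bar{\mathcal Y}$.

Choose $C_1$ so that the first three terms of (9) together have a $C_1/2$-Lipschitz gradient. Put $\kappa_0=2C_1$ and $\nu=\sqrt{\kappa/\kappa_0}\ge1$. The actual instance is

$$f_i(x,y)=\frac{(c_1\epsilon)^2}{C_1}\,\bar f_i\Big(\frac x{c_1\epsilon},\frac y{c_1\epsilon\nu}\Big),\qquad\mathcal Y=c_1\epsilon\nu\,\bar{\mathcal Y}.\tag{10}$$

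Before rescaling, the initial point is $x_0=(0,\gamma(0),0,0)$ and $y_0=Px_0$.

**The oracle.** At each call, client $i$ tosses an independent coin for each channel with $s_{ij}>0$. The probability of heads is

$$r_{ij}=\min\Big\{1,\ \frac{\phi_j^2\epsilon^2}{\kappa\sigma_L^2p_i}\int_{I_i}\omega_j^2\Big\}.$$

The client returns the gradient of $f_i$ with $B_j$ replaced by $B_j/r_{ij}$ on heads and by zero on tails.

### B.2 Intermediate Lemmas

**Lemma B.1 (Admissibility).** The instance belongs to the stated class and satisfies Assumptions 1–4. The clients can be made individually $1/\kappa$-strongly concave, without changing $F$, by adding terms that do not depend on the secrets. For a fixed dual design with several channels, this last claim requires $\epsilon$ to be small enough.

**Lemma B.2 (Stationary points need the last token).** If $\|\nabla\bar\Phi(x)\|\le\delta/2$, then $\hat a_N\ge2$.

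**Lemma B.3 (Passwords arrive slowly).** Suppose an algorithm makes at most $T\tau_i$ calls to each client $i$, where

$$T\sum_j\phi_j^4\min\Big\{1,\frac{w_j}N\Big\}\int_0^1\frac{\omega_j^2}t\le\frac{\kappa\sigma_L^2}{144\,\epsilon^2}.\tag{11}$$

If $d$ is large enough, then with probability at least $1/2$ its output, in the coordinates of (9), has $|\hat a_N|<\delta$.

### B.3 Proof of Theorem 2

Suppose $\|\nabla\Phi_{1/2}(\bar x)\|\le c\epsilon$. The proximal point of $\bar x$ then has gradient norm at most $c\epsilon$ and lies within $c\epsilon/2$ of $\bar x$. For small $c$, Lemma B.2 and the Lipschitz continuity of $\hat a_N$ give $\hat a_N\ge1$ at $\bar x/(c_1\epsilon)$.

By Lemma B.3, condition (11) therefore forces $\mathbb E\|\nabla\Phi_{1/2}(\bar x)\|\ge c\epsilon/2$ on average over the secrets, and hence for some fixed choice of them.

It remains to give one design for each of the three summands of $\mathcal T$. Empty sums need no design. If a sum over bands is infinite, we first keep finitely many bands carrying at least half of it.

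*Heavy bands.* Let $V_h=\sum_{\rm heavy}q_jt_j$. Use a dual design with one channel of length one and

$$\omega=\frac2{V_h}\sum_{j\text{ heavy}}t_j\mathbf 1_{[q_j/2,q_j)}.$$

Since $2t_j/V_h\le2/q_j$, conditions (6) hold. Since $t\ge t_j$ on $[q_j/2,q_j)$, we have $\int\omega^2/t\le2/V_h$. Thus (11) holds for $T\le c\kappa\sigma_L^2NV_h/\epsilon^2$.

*Initialization.* Use the same density formula over all active bands, with length $l=\|\omega\|_\infty$. Take the design dual for NC-SC and primal for NC-C. Then (6) holds, and (11) holds for $T\le c\kappa\sigma_L^2V_0/\epsilon^2$.

*Light bands.* Use one channel per light band, with $\phi_j$ as in (2) and

$$\omega_j=\frac2{q_j}\mathbf 1_{[q_j/2,q_j)},\qquad l_j=1+\frac{\phi_j}{\kappa q_j}.$$

Since $\phi_j/l_j\le\kappa q_j$ and $\sum_{\rm light}\kappa q_j\le2$, conditions (6) hold. Take the design dual for NC-SC and primal for NC-C, so that $\kappa/\Lambda=\lambda$. Using $\int\omega_j^2/t\le2/(q_jt_j)$ and $q_j^2t_j=\phi_j^3\Sigma^{3/2}$, we get

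$$\sum_j\phi_j^4w_j\int\frac{\omega_j^2}t\le\frac{2w_0\Lambda}{\kappa\Sigma^{3/2}}\sum_j(\kappa q_j\phi_j+\phi_j^2)\le\frac{6w_0}{\lambda\Sigma^{3/2}}.$$

Thus (11) holds for $T\le c\kappa\sigma_L^2N\lambda\Sigma^{3/2}/\epsilon^2$.

The largest of the three bounds is at least $c\mathcal T$. In the NC-SC case, one fixed finite set of light bands carries half of $\Sigma$ for all small $\epsilon$. Lemma B.1 then gives the claims about individual clients. ∎

### B.4 Proofs of the Intermediate Lemmas

**Proof of Lemma B.1.**

*Class.* After rescaling, the strong concavity parameter is $1/(2C_1\nu^2)=1/\kappa$. In the NC-C designs, $\bar{\mathcal Y}$ has universal radius and $c_1\epsilon\nu\le c_1D$. The diameter is therefore at most $D$ for small $c_1$.

*Smoothness.* Disjointness of the densities and (6) give

$$\sum_js_{ij}\phi_j/w_j\le2\kappa/(w_0\Lambda).$$

In a dual design, (7) shows that the last term of (9) has Hessian norm at most $C/w_0$ after rescaling.

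In a primal design, $B_j=\langle y,\pi_j(v)\rangle$ on the domain, because $w_j\ge R_0$. Its mixed Hessian block is at most $C\phi_j/w_j$, and its $vv$ block is at most $C\phi_j/w_j^2$. Since $w_j\ge w_0\sqrt\kappa$, the rescaled Hessian of the last term is again at most $C/w_0$.

The other terms contribute at most $1/2$, so each $f_i$ is 1-smooth.

*Heterogeneity and variance.* Let $\tilde B_j$ be $B_j$ rescaled as in (10). For small $c_1$,

$$\|\nabla\tilde B_j\|\le\phi_j\epsilon/(4\sqrt\kappa).$$

In a primal design this also uses $\|\nabla_vB_j\|\le C\phi_j/w_j$. By Jensen's inequality and (6), the heterogeneity is at most

$$\sum_ip_i\Big\|\sum_js_{ij}\nabla\tilde B_j\Big\|^2\le\frac{\epsilon^2}{16\kappa}\sum_j\phi_j^2\int\omega_j^2\le\frac{\sigma_G^2}8.$$

The oracle is unbiased. By Cauchy–Schwarz, its variance is at most

$$\sum_{j:\,0<r_{ij}<1}\frac{s_{ij}^2\phi_j^2\epsilon^2}{\kappa r_{ij}}\le\sigma_L^2\sum_j\frac{|I_i\cap\{\omega_j>0\}|}{p_i}\le\sigma_L^2.$$

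*Initial gap.* We have $A(x_0)=-W^2/2$. The terms of $A$ involving $v$ sum to at least $-W^2/2$, and the integral is at least $-(N+1)$. Also $\sum_kh(\hat a_k)\le3\sqrt N\|a\|$ and $|Z|\le C$. Hence

$$A(x)\ge A(x_0)+\tfrac12\|b\|^2-CN.$$

Evaluate $\bar F$ at the projection of $Px$ onto $\bar{\mathcal Y}$. By (8), $\bar\Phi(x)\ge A(x)-3\|b\|\ge A(x_0)-CN$. Moreover $\bar F(x_0,y_0)=A(x_0)$ and $\bar\Phi(x_0)\le A(x_0)+9/2$. The rescaled gap is thus at most $Cc_1^2\epsilon^2N\le\Delta$.

*Individual concavity.* In a primal design each $B_j$ is linear in $y$, so nothing is needed. In a dual design, let

$$H(y)=\tfrac12\|y\|^2-\tfrac12(\|y\|-2W)_+^2.$$

This function is convex and 1-smooth, has gradient norm at most $2W$, and is quadratic near the supports of the $B_j$.

Let $\ell_i=C\sum_js_{ij}\phi_j/w_j$ bound the Hessian of $\sum_js_{ij}B_j$. Its average $\bar\ell=\sum_ip_i\ell_i$ is at most $1/2$. Subtract $(\ell_i-\bar\ell)H$ from $\bar f_i$, which leaves $\bar F$ unchanged. Now $\sum_js_{ij}B_j+\ell_iH$ is convex, and $\frac12\|y-Px\|^2-\bar\ell H$ is $\frac12$-strongly convex. Every client is therefore $\frac12$-strongly concave before rescaling.

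After rescaling, this correction adds at most $C/w_0$ to the smoothness. The $p$-weighted mean square of its gradients is at most

$$Cc_1^2\,\frac{\epsilon^2}\kappa\,W^2\sum_ip_i\ell_i^2.$$

With one channel, $W^2\sum_ip_i\ell_i^2\le C\int\omega^2\le C/q_*$, so this is at most $\sigma_G^2/8$ for small $c_1$. For any other fixed design it is at most $\sigma_G^2/8$ once $\epsilon$ is small. Assumption 3 is preserved by the triangle inequality. ∎

**Proof of Lemma B.2.**

*Step 1: eliminating $y$.* Let $\Pi$ project onto $\bar{\mathcal Y}$, let $y^*$ be the maximizer, and evaluate $\nabla B$ there. Then $y^*=\Pi(Px-\nabla_yB)$. Danskin's theorem gives

$$\nabla\bar\Phi(x)=\nabla A(x)-\nabla_xB+P^\top(y^*-\Pi Px),$$

where $\nabla_xB=0$ in a dual design. The last term has norm at most $\|\nabla B\|$.

The password block of $y^*$ has norm at most $\|b\|+\|\nabla B\|$. For large $w_0$, (8) therefore gives $\|\nabla B\|\le4+\|b\|/3$. The $b$-component of near-stationarity gives $\|b\|\le1+\|\nabla B\|$. Both norms are thus at most 8, and the $v$-component gives $\|v\|\le CW$.

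For large $R_0$, both projections are consequently inactive, and $y^*-\Pi Px=-\nabla_yB$. The point at which $\nabla B$ is evaluated lies within distance 16 of $(v,0)$. By (8), for large $w_0$,

$$\|\nabla A(x)-(0,0,0,\pi(v))\|\le\delta.\tag{12}$$

*Step 2: every token is on or off.* The $a$-component of (12) gives $\|a\|\le C\sqrt N$. This constant, like the one in $\|v\|\le CW$, does not depend on $R_0$. For large $R_0$, all cutoffs in $A$ are therefore the identity near $x$. The $v$- and $b$-components now give

$$\|v-\gamma(u)\|\le\delta,\qquad\|b-\pi(v)\|\le1/4.$$

The integral in $A$ is nonincreasing in each $\hat a_k$. The component of (12) along $g_k$ thus gives

$$\hat a_k\ge h'(\hat a_k)+8\delta\,\partial_{\hat a_k}Z-\delta.\tag{13}$$

The middle term has absolute value at most $1/10$. Hence either $-1<\hat a_k<2\delta$, or $h'(\hat a_k)=3$ and $\hat a_k>2$. In particular, every $o_k$ is zero or one.

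*Step 3: the clock is at the end.* Since $\langle\gamma,\gamma'\rangle=0$, we have $|\langle v,\gamma'(u)\rangle|\le\delta$. The $u$-component of (12) gives $|1-2\bar o(u)|\le2\delta+1/10<1$. Thus $u$ lies between two consecutive integers at which $o$ takes different values. Let $k$ be the one with $o_k=0$, so that $1\le k\le N+1$.

Suppose $k\le N$. For every channel,

$$\|v-\gamma(m_j(k)w_j)\|\le\delta+1+w_j/2\le w_j.$$

The coefficient of $e_{j,m_j(k)}$ in $\pi(v)$ is therefore $\phi_j$. The channels with $\hat b_{j,m_j(k)}<\phi_j/2$ have total squared amplitude at most $4\|b-\pi(v)\|^2\le1/4$, so $\Gamma_k=1$.

Since $o_k$ is locally zero and a neighbor of $k$ is on, $\partial_{\hat a_k}Z\ge1/(1+\hat a_k^2)\ge1/2$. Then (13) gives $\hat a_k\ge3\delta$, a contradiction. Hence $k=N+1$, so $o_N=1$ and $\hat a_N>2$. ∎

**Proof of Lemma B.3.** We maintain a set of *exposed* secrets, initially empty. At each call, we update it before the answer is given.

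- If the coin of channel $j$ shows heads, expose the passwords of its stations within $2w_j$ of the first argument of $B_j$. There are at most nine.
- Call $k$ *unlocked* if the channels for which $e_{j,m_j(k)}$ is exposed have total squared amplitude above $1/2$. Expose $g_k$ once all of $1,\dots,k$ are unlocked.

Call a query, or the output, *quiet* if $|\hat a_k|<\delta$ and $|\hat b_{jm}|<\phi_j/4$ for all unexposed secrets.

We claim that near a quiet query, replacing every unexposed secret by zero leaves the sampled function unchanged. An unexposed password contributes neither to a sampled $B_j$ nor to a gate. An unexposed token has $h(\hat a_k)=o_k=0$, so it could enter only through the $k$-th term of $Z$. For the first unexposed token, $k$ is locked and $\Gamma_k=0$. For every later one, $o_{k-1}=o_{k+1}=0$. This proves the claim.

Consider an ideal run, with the same coins and algorithmic randomness, in which every answer is computed with the unexposed secrets set to zero. It agrees with the real run as long as its queries are quiet.

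In the ideal run, conditionally on the history, the coins and the exposed secrets, the unexposed secrets remain independent and uniform. Each of their inner products with a truncated query has second moment at most $4R^2/d$. The numbers of queries and secrets do not depend on $d$. By Chebyshev's inequality and a union bound, for large $d$ all queries and the output are quiet with probability at least $3/4$.

Let $X_j$ count the heads of channel $j$ in the ideal run. Since $\tau_i/p_i=1/t$ on $I_i$,

$$\mathbb EX_j\le T\sum_i\tau_ir_{ij}\le\frac{T\phi_j^2\epsilon^2}{\kappa\sigma_L^2}\int\frac{\omega_j^2}t.$$

One password of channel $j$ serves at most $2\min\{N,w_j\}$ indices $k$. Exposing $g_N$ requires all $N$ indices to be unlocked, and hence

$$18\sum_j\phi_j^2\min\{N,w_j\}\,X_j>N/2.$$

By Markov's inequality and (11), this has probability at most $1/4$. With probability at least $1/2$, the two runs therefore agree, $g_N$ is unexposed, and the output is quiet. In that event $|\hat a_N|<\delta$. ∎
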